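# A Core-Stable Algorithm for Multiple Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy algorithm of Jalali and Sanghavi fits several regressions at once using two kinds of objects: singletons, which serve one task, and rows, which serve all tasks at a higher price. It spends wherever the total loss falls fastest, so one group of tasks can take every row. We ask whether the objects can be chosen so that *no group of tasks would do better by leaving with its own part of the budget*.

We give a polynomial-time algorithm that achieves this up to a factor $O(\kappa)$ in the budget, where $1/\kappa$ is the restricted eigenvalue of the group's own designs. Losses are compared exactly and task by task, and nothing is assumed about tasks outside the group. As a consequence, suppose that an $\alpha$ fraction of $r\gtrsim\alpha^{-2}\log p$ tasks have Gaussian designs and share $s$ of the $p$ features, while all other tasks are adversarial. Then 99% of that group can be estimated from $O(s\log(e/\alpha))$ samples per task, each at its own noise level.

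## 1 Introduction

This paper studies **multiple sparse linear regression**. There are $r$ tasks over a common set of $p\ge2$ features. Task $j$ supplies a design $X^{(j)}\in\mathbb R^{n_j\times p}$ and a response $y^{(j)}$, usually modeled as
$$y^{(j)}=X^{(j)}\beta^{*(j)}+z^{(j)},\tag{1}$$
with $\beta^{*(j)}$ sparse. When the supports overlap, the tasks can share the cost of finding their features.

Jalali and Sanghavi [1] arrange the unknown vectors as the columns of a $p\times r$ matrix. They build its support from **singletons** and **rows**, in effect pricing a singleton at 1 and a row at $w\in(1,r)$. Such a support is called a dirty model. They aim for assumptions that are local to each task. However, their algorithm decides by the total loss, and their guarantee requires every task to be sparse and well conditioned. A group of dense or corrupted tasks can absorb the whole budget (Section 4).

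Once objects have prices, a natural question arises. Let each task contribute to the budget. **Can the pooled budget be spent so that no group of tasks would do better by leaving and spending its own contribution?** In cooperative game theory, such an outcome is said to lie in the *core*. For one task this means no harm from joining. For a group it means keeping the benefit of its shared features, whoever else is present.

**Our Contribution:** We show that an approximate core outcome can be computed in polynomial time (Theorem 1 and Corollary 1). One run protects all groups simultaneously. The approximation is only in the number of features, so the result gives exact recovery in noiseless problems. For Gaussian designs it gives per-task error bounds that survive an adversarial majority of tasks (Corollary 2).

The main tool is a dimensionless *bid* that a task places on each feature, computed from a partly regularized fit. The expected spending of any task is bounded, whatever its data. Yet a well-conditioned task must bid substantially on every support that it would prefer.

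### 1.1 Related Work

**Convex optimization approaches:** Group regularizers [3, 4] and the convex dirty model [2] quantify the benefit of sharing when all tasks follow the model. Gong, Ye and Zhang [5] allow outlier tasks that still follow a linear model, and bound the total error. Recent robust methods [6, 7, 8] relate the tasks through closeness of their parameter values. Here only supports are related, and the protected tasks may be a small minority.

**Greedy methods:** Forward-backward selection is analyzed in [9, 10]. For one task with restricted condition number $\kappa$, Axiotis and Sviridenko [11] match the best $s$-sparse loss, to any accuracy, with $O(\kappa s)$ features. They conjecture that the linear dependence is optimal for efficient algorithms; see [12] for a conditional lower bound. Without any eigenvalue condition the problem is hard [13]. We obtain the same linear dependence for all groups of tasks at once. Regularizing only some of the selected coordinates is an idea from [11].

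**Committee selection:** Jiang, Munagala and Wang [15] prove that a constant-factor approximate core *exists* for arbitrary monotone preferences, by rounding the stable lotteries introduced in [14]. Their algorithm enumerates the possible deviations, which here would take $p^{\Omega(s)}$ time. Efficient methods are known for divisible goods [17] and approval preferences [18]. They are also known for submodular utilities, at the cost of a constant factor in utility [16], which would not give exact recovery. Least-squares utilities are neither additive nor submodular, and we know of no earlier efficient algorithm for them. Core stability has also been studied for a single dense model in federated learning [19].

Our settling step is the iterated rounding of [15]. The sample-and-reweight loop follows Clarkson [20]. Our spending bound combines the exchange argument of [21] with leave-one-out stability of regularized fits [22].

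## 2 Our Algorithm

We describe the algorithm in words and then state it precisely. Task $j$ has loss
$$\mathcal L_j(\beta)=\frac1{2n_j}\|y^{(j)}-X^{(j)}\beta\|_2^2 .$$
We rescale every nonzero column of $X^{(j)}$ to norm $\sqrt{n_j}$ and undo this at the end. This changes no support and no loss.

There are three budgets: $k$ for rows, $m_j$ for all the features that task $j$ uses, and $u_j\le m_j$ for its singletons. Task $j$ also has a share $b_j>0$, with $\sum_jb_j=1$. We write $b(J)=\sum_{j\in J}b_j$.

**Bids:** Consider one task with loss $\mathcal L$, and let $x\in[0,\infty)^p$. Draw independent uniform variables $U_i\in(0,1)$ and put
$$S=\{i:U_i<x_i\},\qquad H=\{i:x_i\ge1\}\subseteq S .$$
Features in $H$ are present with certainty. We fit on $S$, penalizing only the other features:
$$\tilde\beta\in\arg\min_{\operatorname{supp}(\beta)\subseteq S}\ \mathcal L(\beta)+\tfrac12\|\beta_{H^c}\|_2^2 .\tag{2}$$
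If there are several minimizers, we take the one of least norm. With the convention $0/0=0$, the bid on feature $i$ is
$$\pi_i=\frac{a_i^2}{Q+a_i^2},\qquad\text{where}\quad a=-\nabla\mathcal L(\tilde\beta),\quad Q=\sum_{l\in S}a_l^2 .\tag{3}$$
Bids lie in $[0,1]$ and do not change when the response is rescaled.

**Weights:** We keep a common distribution $q$ on the features and a private distribution $q^{(j)}$ for each task. The common distribution determines which rows are offered. The private one determines which offered rows the task takes and which singletons it adds. A bid is forwarded to the common distribution only when the task wants that feature more often than it is offered.

**Settling:** After many rounds, we pick a round that most tasks accept. Those tasks keep their features from that round. The others start again with half the row budget.

---

**Algorithm 1: Core-Stable Dirty Model**

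**Input:** the data; a power of two $k\ge1$; integers $m_j\ge1$ and $0\le u_j\le m_j$; shares $b_j$; and $\delta\in(0,1)$.

**Initialize:** $J=[r]$, $\widehat\Omega_b=\emptyset$, $\Lambda=\lceil\log(6krp/\delta)\rceil$ and $N=40\Lambda\max(k,m_1,\dots,m_r)$.

For $h=k,k/2,\dots,1,0$, as long as $J\neq\emptyset$, run the following **stage**.

1. Make $q$ and all $q^{(j)}$, $j\in J$, uniform on $[p]$.

2. Perform $N$ **rounds**, each consisting of four steps.

   - *Sample.* Draw fresh $U_1,\dots,U_p$, common to all tasks. Put $P=\{i:U_i<hq_i\}$. For $j\in J$ put
   $$x_i^{(j)}=\max\big\{u_jq_i^{(j)},\ \min(hq_i,\ m_jq_i^{(j)})\big\},\qquad S^{(j)}=\{i:U_i<x_i^{(j)}\}.$$
   - *Bid.* Compute $\tilde\beta^{(j)}$ and $\pi^{(j)}$ from (2) and (3).
   - *Score.* The round is **valid** for $j$ if $|P|\le5h$, $|S^{(j)}|\le5m_j$ and $|S^{(j)}\setminus P|\le5u_j$. Its score for $j$ is $\mathcal L_j(\tilde\beta^{(j)})$ if it is valid, and $+\infty$ otherwise.
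   - *Reweight.* Define
   $$g_i^{(j)}=\frac{x_i^{(j)}\pi_i^{(j)}}{m_jq_i^{(j)}},\qquad f_i^{(j)}=\pi_i^{(j)}\,\mathbf 1\{hq_i<m_jq_i^{(j)}\},\qquad g_i=\sum_{j\in J}\frac{b_j}{b(J)}f_i^{(j)} .$$
   Multiply $q_i^{(j)}$ by $1+g_i^{(j)}$ and $q_i$ by $1+g_i$. Renormalize each distribution.

3. Each $j\in J$ **accepts** its $3N/4$ lowest-scoring rounds, breaking ties by index.

   - If $h\ge1$, choose the round whose accepting tasks have the largest total share. **Settle** those tasks in that round, and add its set $P$ to $\widehat\Omega_b$.
   - If $h=0$, settle each task in its own lowest-scoring round.

4. For each task just settled, let $\widehat\beta^{(j)}$ be a least-squares fit on its set $S^{(j)}$ from that round. Remove the task from $J$.

**Output:** $\widehat\beta$, the rows $\widehat\Omega_b$, and the set $\widehat\Omega_s$ of nonzero entries of $\widehat\beta$ outside those rows.

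---

**Running time:** There are at most $\log_2k+2$ stages. Each round costs one regularized least-squares fit and one gradient per task. For budgets polynomial in the input size, the number of arithmetic operations is therefore polynomial. It does not depend on the magnitudes of the coefficients.

## 3 Performance Guarantees

The main result holds for arbitrary data and does not assume (1).

**Restricted eigenvalue:** Define $\kappa_j\in[1,\infty]$, for the rescaled design, by
$$\frac1{\kappa_j}=\min\left\{\frac{\|X^{(j)}\Delta\|_2^2}{n_j\|\Delta\|_2^2}:\ 0<\|\Delta\|_0\le6m_j\right\}.$$
The algorithm does not use these numbers, and any of them may be infinite.

**Dissatisfied tasks:** Let $T\subseteq[p]$ be an alternative set of rows. Let $D(T)$ be the set of tasks $j$ for which some $v\in\mathbb R^p$ satisfies
$$\mathcal L_j(v)<\mathcal L_j(\widehat\beta^{(j)}),\qquad \|v\|_0\le\frac{m_j}{720\kappa},\qquad|\operatorname{supp}(v)\setminus T|\le\frac{u_j}{720\kappa}\tag{4}$$
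with $\kappa=\kappa_j$. Each task may choose its own subset of $T$, its own singletons and its own coefficients.

**Theorem 1 (Stability).** *For any data, with probability at least $1-\delta$ over the choices of Algorithm 1, the following hold.*

**(a) Size:** *$|\widehat\Omega_b|\le10k$. Each $\widehat\beta^{(j)}$ has at most $5m_j$ nonzero entries, of which at most $5u_j$ lie outside $\widehat\Omega_b$.*

**(b) Stability:** *Simultaneously for all $T\subseteq[p]$,*
$$\sum_{j\in D(T)}\frac{b_j}{\kappa_j}\le720\,\frac{|T|}{k}.$$

**Remark 1.** Take $T=\emptyset$. Then *every* task does at least as well as its best fit with $\lfloor u_j/(720\kappa_j)\rfloor$ features.

**Remark 2.** With equal shares, at most $720\kappa r|T|/k$ tasks with $\kappa_j\le\kappa$ prefer $T$. The order $|T|/k$ cannot be improved by any method (Section 4.2). The linear dependence on $\kappa$ matches the single-task bound of [11]. We have not optimized the constants.

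**Remark 3.** The proof uses only convexity, curvature at most 1 along each coordinate, and restricted strong convexity. The theorem therefore extends to other smooth convex losses, provided the required minimizers exist and can be computed.

The first corollary answers the question of the introduction. A matrix supported on a set $T$ of rows and a set $\Omega$ of singletons has **price** $w|T|+|\Omega|$, where $1<w<r$.

**Corollary 1 (Approximate core).** *Let task $j$ contribute an integer $c_j\ge1$, and let $c=\sum_jc_j$. Run Algorithm 1 with $k$ the largest power of two not exceeding $c/w$, and with $b_j=c_j/c$, $u_j=c_j$ and $m_j=k+c_j$.*

*With probability at least $1-\delta$, the output has price at most $15c$ and has the following property. Whenever a matrix of price $\Pi$ gives every task in a set $A$ a strictly smaller loss than the output does,*
$$\Pi\ge\frac1{2880}\sum_{j\in A}\frac{c_j}{\kappa_j}.$$

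The second corollary concerns random designs. It allows sample sizes too small for an individual design to be well conditioned on all sparse vectors.

Let $G\subseteq[r]$ be a set of tasks whose data are independent and follow (1). For $j\in G$, assume that:

- the rows of $X^{(j)}$ are independent $\mathcal N(0,\Sigma^{(j)})$, and the eigenvalues of $\Sigma^{(j)}$ lie in $[1/\rho,1]$;
- the noise is $\mathcal N(0,\sigma_j^2I)$ and is independent of the design;
- $\beta^{*(j)}$ has at most $s$ nonzero entries, of which at most $s_0\le s$ lie outside a common nonempty set $T$.

The data of the other tasks are arbitrary, and may be chosen after seeing the data of $G$. Below, $s\ge1$, $C$ depends only on $\rho$, and $0\log(ep/0)=0$.

**Corollary 2 (Corrupted tasks).** *Let $M=\lceil11520\rho\rceil$. Run Algorithm 1 with equal shares, $m_j=Ms$, $u_j=Ms_0$ and $k\ge\max(s,|T|)$. Let*
$$\tau\ge s\log\frac{ek}s+s_0\log\frac{ep}{s_0},\qquad E=C\left(\frac{r|T|}k+\frac{k\log p}\tau\right),$$
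*and suppose $n_j\ge C\tau$ for all $j\in G$. With probability at least $1-\delta-1/p$, the following hold.*

**(a) Error bound:** *All but at most $E$ tasks of $G$ satisfy*
$$\|\widehat\beta^{(j)}-\beta^{*(j)}\|_2^2\le C\sigma_j^2\tau/n_j .$$

**(b) Support recovery:** *Let $\theta\ge\max_{j\in G}(C\sigma_j^2\tau/n_j)^{1/2}$. Among the tasks of $G$, suppose each row in $T$ has at least $d$ entries of magnitude above $2\theta$, and each other row has at most $d'$ nonzero entries. If $d-d'>r-|G|+2E$, then $T$ is exactly the set of rows in which $\widehat\beta$ has at least $d-E$ entries of magnitude above $\theta$.*

For example, let $|G|=\alpha r$, $|T|=s$ and $s_0=0$. Take $k$ to be a large constant times $s/\alpha$, and $\tau=s\log(ek/s)$. Then $E\le|G|/100$ once $r\gtrsim\alpha^{-2}\log p$, which gives the statement in the abstract. For constant $\alpha$, the error $O(\sigma_j^2s/n_j)$ has the same order as least squares with $T$ known. We do not claim that the dependence on $\alpha$ is optimal.

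**Proof of Theorem 1.** The proof rests on two lemmas, proved in the appendices. A bar denotes an average over the $N$ rounds of a stage.

**Lemma 1.** *With probability at least $1-\delta$, in every stage and for all $i\in[p]$ and $j\in J$:*

*(i) $\bar g_i^{(j)}\le9/m_j$;*

*(ii) $\bar g_i\le9/h$, if $h\ge1$;*

*(iii) at most $N/16$ rounds are invalid for $j$.*

Call $V\subseteq[p]$ **$\kappa$-regular** for task $j$ if, for the rescaled design, $\|X^{(j)}\Delta\|_2^2\ge n_j\|\Delta\|_2^2/\kappa$ whenever $\operatorname{supp}(\Delta)\subseteq V$.

**Lemma 2.** *Assume the event of Lemma 1, and consider the stage in which task $j$ is settled. Let $v$ satisfy (4) for some $T$ and some finite $\kappa\ge1$. Suppose $S^{(j)}\cup\operatorname{supp}(v)$ is $\kappa$-regular in all but at most $N/16$ of the rounds that are valid for $j$. Then*
$$\sum_{i\in T}\bar f_i^{(j)}\ge\frac1{40\kappa}.$$

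Assume the event of Lemma 1 from now on.

(a) By (iii), a task accepts only rounds that are valid for it. This gives the bounds on $\widehat\beta^{(j)}$. Each stage adds at most $5h$ rows, and the values of $h$ sum to less than $2k$.

(b) A task with $\kappa_j=\infty$ contributes nothing. For any other $j\in D(T)$, the set $S^{(j)}\cup\operatorname{supp}(v)$ has at most $6m_j$ elements in every valid round, so it is $\kappa_j$-regular. Hence Lemma 2 applies. If $T=\emptyset$, its conclusion is impossible, so no such task exists. We may therefore assume $|T|\ge1$.

Every task accepts three quarters of the rounds. By averaging, some round is accepted by tasks of total share at least $\frac34b(J)$. Numbering the stages from 0, stage $\ell$ thus starts with
$$b(J)\le4^{-\ell}.\tag{5}$$

Let $D_\ell$ consist of the tasks of $D(T)$ settled in stage $\ell\le\log_2k$, where $h=k2^{-\ell}$. Lemma 2 and Lemma 1(ii) give
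$$\sum_{j\in D_\ell}\frac{b_j}{\kappa_j}\le40\sum_{i\in T}\sum_{j\in J}b_j\bar f_i^{(j)}=40\,b(J)\sum_{i\in T}\bar g_i\le360\cdot2^{-\ell}\,\frac{|T|}k.\tag{6}$$
These bounds sum to $720|T|/k-360|T|/k^2$. By (5), the tasks left for the last stage have total share at most $1/(4k^2)$. Since $\kappa_j\ge1$ and $|T|\ge1$, adding their contribution proves (b). ∎

## 4 Examples

We report no experiments. The following examples can be computed exactly. All are noiseless with $X^{(j)}=\sqrt p\,I_p$, so that $\mathcal L_j(\beta)=\frac12\|\beta-\beta^{*(j)}\|_2^2$ and $\kappa_j=1$.

### 4.1 Selection by Total Loss

Let $r$ be even and $w<r/2$. Give half of the tasks the vector $(0,1,\dots,1)$ and the other half $(\frac12,0,\dots,0)$.

In the algorithm of [1], the reward of an object is its decrease in loss divided by its price. Each of the rows $2,\dots,p$ has reward $r/(4w)$, which exceeds that of row 1 and of every singleton. These rows are therefore all selected before feature 1. None is removed, since its removal cost equals its reward.

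Whatever the stopping threshold, that algorithm either spends at least $(p-1)w$ or gives nothing to half of the tasks. Those tasks could fit their data exactly at price $w$.

When only rows are used, even the best reweighting of the tasks does not help. Give each task $K$ features of its own with coefficient 1, and one feature common to all tasks with coefficient $0<\varepsilon<r^{-1/2}$. For any nonnegative task weights, not all zero, each own feature of the heaviest task reduces the weighted loss more than the common feature does. The optimal $K$ rows therefore omit the common feature. At least $r-K$ tasks receive nothing, and all of them prefer that single row.

By contrast, Theorem 1 with $u_j=0$ and $m_j\ge720$ leaves only $O(r/K)$ such tasks, using at most $K$ rows.

### 4.2 The Number of Dissatisfied Tasks

Suppose a method uses at most $K\ge s$ rows and no singletons. Split the tasks into $\lfloor K/s\rfloor+1$ equal groups with disjoint supports of size $s$. Some group misses one of its features, and all its members then prefer their own support. That group contains at least a fraction $s/(2K)$ of the tasks. So the order $|T|/k$ in Theorem 1 is optimal.

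## Appendix A: Auxiliary Lemmas for Theorem 1

The next two lemmas concern one task, so we drop the index $j$. The optimality conditions for (2) are
$$a_i=0\quad(i\in H),\qquad a_i=\tilde\beta_i\quad(i\in S\setminus H).\tag{7}$$
In particular, $Q=\|\tilde\beta_{H^c}\|_2^2$.

The first lemma limits the influence of a task. It needs no eigenvalue condition.

**Lemma 3 (Bounded Spending).** *For any data and any $x\in[0,\infty)^p$,*
$$\mathbb E\sum_{i=1}^px_i\pi_i\le6 .$$

*Proof.* By (7), $\pi_i=0$ for $i\in H$. Fix $i\notin H$ and condition on $S\setminus\{i\}$. Let $F$ be the objective in (2). Let $\beta^0$ and $\beta^1$ be the fits without and with feature $i$, and let $Q^0$ and $Q^1$ be the corresponding values of $Q$. Write
$$\xi=-\nabla_i\mathcal L(\beta^0),\qquad t=\beta^1_i=-\nabla_i\mathcal L(\beta^1),\qquad\Gamma=F(\beta^0)-F(\beta^1).$$

The second derivative of $F$ along the coordinate vector $e_i$ is at most 2. Also $\nabla_iF(\beta^0)=-\xi$ and $\nabla_iF(\beta^1)=0$. Optimality of the two fits therefore gives
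$$F(\beta^1)\le F\big(\beta^0+\tfrac\xi2e_i\big)\le F(\beta^0)-\frac{\xi^2}4,\qquad F(\beta^0)\le F(\beta^1-te_i)\le F(\beta^1)+t^2 .$$
Thus $\xi^2/4\le\Gamma\le t^2$.

The gradient of $F$ at $\beta^1$ vanishes on $S\cup\{i\}$, and $\mathcal L$ is convex. Hence $\Gamma\ge\frac12\|(\beta^0-\beta^1)_{H^c}\|_2^2$. The triangle and Cauchy–Schwarz inequalities now give
$$Q^1\le\big(\sqrt{Q^0}+\sqrt2\,|t|\big)^2\le\tfrac32\,(Q^0+4t^2).$$

If $t=0$, then $\xi=0$, and the bid on $i$ vanishes whether or not $i\in S$. Otherwise, the bid when $i\notin S$ is
$$\frac{\xi^2}{Q^0+\xi^2}\le\frac{4t^2}{Q^0+4t^2}\le\frac{6t^2}{Q^1},$$
and the bid when $i\in S$ is at most $t^2/Q^1$.

Feature $i$ belongs to $S$ with probability $x_i$, independently of the other features. Consequently
$$\mathbb E[x_i\pi_i]\le6\,\mathbb E\Big[x_i\frac{t^2}{Q^1}\Big]=6\,\mathbb E\Big[\mathbf 1\{i\in S\}\frac{a_i^2}Q\Big].$$
Sum over $i\notin H$ and use $\sum_{i\in S}a_i^2/Q\le1$. ∎

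The second lemma shows that a task bids on every support that it prefers.

**Lemma 4 (Bids on a Better Support).** *Let $v$ have support $V$, and let $S\cup V$ be $\kappa$-regular with $\kappa\ge1$. If $\mathcal L(v)<\mathcal L(\tilde\beta)$, then*
$$\sum_{i\in V}\pi_i\ge\frac2{5\kappa}.$$

*Proof.* Put $\Delta=v-\tilde\beta$ and $R=\sum_{i\in V}a_i^2$. Regularity gives
$$0>\mathcal L(v)-\mathcal L(\tilde\beta)\ge\sum_{i\in S\cup V}\Big(-a_i\Delta_i+\frac{\Delta_i^2}{2\kappa}\Big).$$
A term with $i\in V$ is at least $-\kappa a_i^2/2$. A term with $i\in S\setminus V$ is at least $a_i\tilde\beta_i$, which equals $a_i^2$ by (7). Hence
$$\sum_{i\in S\setminus V}a_i^2<\frac\kappa2R .$$
It follows that $R>0$ and $Q\le(1+\kappa/2)R$. Therefore
$$\sum_{i\in V}\pi_i\ge\frac R{Q+R}\ge\frac2{\kappa+4}\ge\frac2{5\kappa}.\qquad∎$$

**Proof of Lemma 2.** Let $V=\operatorname{supp}(v)$. Task $j$ is settled in a round that it accepts, and refitting can only lower its loss. So each of the $N/4$ rounds that it rejects has score at least $\mathcal L_j(\widehat\beta^{(j)})$, which exceeds $\mathcal L_j(v)$.

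At most $N/16$ of these rounds are invalid, and at most $N/16$ others fail regularity. Lemma 4 applies in the remaining rounds, of which there are at least $N/8$. Thus
$$\sum_{i\in V}\bar\pi_i^{(j)}\ge\frac1{20\kappa}.\tag{8}$$

We now bound the same sum from above. If $hq_i\ge m_jq_i^{(j)}$, then $x_i^{(j)}=m_jq_i^{(j)}$, and so $g_i^{(j)}=\pi_i^{(j)}$. Otherwise $f_i^{(j)}=\pi_i^{(j)}$. In both cases
$$\pi_i^{(j)}\le g_i^{(j)}+f_i^{(j)}.$$
We use this bound for $i\in V\cap T$.

If $u_j=0$, then $V\setminus T$ is empty. Otherwise, the inequality $x_i^{(j)}\ge u_jq_i^{(j)}$ gives $\pi_i^{(j)}\le(m_j/u_j)g_i^{(j)}$, which we use for $i\in V\setminus T$. By Lemma 1(i) and (4),
$$\sum_{i\in V}\bar\pi_i^{(j)}\le\frac{9|V|}{m_j}+\frac{9|V\setminus T|}{u_j}+\sum_{i\in T}\bar f_i^{(j)}\le\frac1{40\kappa}+\sum_{i\in T}\bar f_i^{(j)} .$$
Comparing with (8) proves the lemma. ∎

## Appendix B: Lemmas on the Weights

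We use the following standard multiplicative-weights bound.

**Lemma 5 (Reweighting).** *Let $q^1$ be uniform on $[n]$, and let $q_i^{t+1}\propto q_i^t(1+g_i^t)$ for random vectors $g^t\in[0,1]^n$. Suppose that, given the past, $\langle q^t,g^t\rangle$ has expectation at most $\gamma$. Then, with probability at least $1-ne^{-\Lambda}$,*
$$\max_i\frac1N\sum_{t=1}^Ng_i^t\le\frac{\gamma+\Lambda/N}{\log2}.$$

*Proof.* The variable
$$Y=\sum_i\prod_t(1+g_i^t)=n\prod_t\big(1+\langle q^t,g^t\rangle\big)$$
has expectation at most $ne^{\gamma N}$. By Markov's inequality, $Y\le e^{\gamma N+\Lambda}$ with the stated probability. Since $1+g\ge2^g$ on $[0,1]$, we also have $Y\ge2^{\sum_tg_i^t}$ for every $i$. ∎

**Proof of Lemma 1.** Fix a stage and condition on the earlier stages. Given the previous rounds, $x^{(j)}$ is fixed, so Lemma 3 applies to each task. We also have $x_i^{(j)}\le m_jq_i^{(j)}$, so all the numbers $g_i^{(j)}$ and $g_i$ lie in $[0,1]$.

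(i) We have $\langle q^{(j)},g^{(j)}\rangle=m_j^{-1}\sum_ix_i^{(j)}\pi_i^{(j)}$. Lemma 5 therefore applies with $\gamma=6/m_j$. Since $\Lambda/N\le1/(40m_j)$ and $6.025/\log2<9$, the claim follows.

(ii) If $f_i^{(j)}\ne0$, then $hq_i\le x_i^{(j)}$. Hence
$$\langle q,g\rangle\le\frac1h\sum_{j\in J}\frac{b_j}{b(J)}\sum_ix_i^{(j)}\pi_i^{(j)} .$$
Lemma 5 applies with $\gamma=6/h$, and we conclude as in (i).

(iii) Given the past, each of $|P|$, $|S^{(j)}|$ and $|S^{(j)}\setminus P|$ is a sum of independent indicators. Their means are at most $h$, $m_j$ and $u_j$. For the last bound, note that $x_i^{(j)}>hq_i$ forces $x_i^{(j)}=u_jq_i^{(j)}$.

Let $Z$ be such a sum, with mean at most an integer $\mu$. If $\mu=0$, then $Z=0$. Otherwise $\mathbb E\,5^Z\le e^{4\mu}$, so
$$\mathbb P(Z>5\mu)\le\tfrac15\,(e^4/5^5)^\mu<0.0035 .$$
A round is thus invalid for $j$ with conditional probability less than $0.011$. Apply Lemma 5 with $n=1$ to the indicator of this event. The fraction of invalid rounds is at most $(0.011+0.025)/\log2<1/16$.

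The total failure probability in one stage is at most $3rpe^{-\Lambda}$. There are at most $\log_2k+2\le2k$ stages, and $6krpe^{-\Lambda}\le\delta$. ∎

## Appendix C: Proofs of the Corollaries

**Proof of Corollary 1.** Since $c\ge r>w$, the value of $k$ is well defined, and $c/(2w)<k\le c/w$. By Theorem 1(a), the output has price at most $10kw+5c\le15c$.

Suppose the competing matrix uses the rows $T$, together with $t_j$ singletons in task $j$. Every $j\in A$ falls in one of three cases.

1. We have $t_j>c_j/(720\kappa_j)$. These tasks contribute at most $720\sum_jt_j$ to $\sum_{j\in A}c_j/\kappa_j$.
2. We have $|T|>k/(720\kappa_j)$. These tasks contribute at most $720c|T|/k\le1440w|T|$.
3. Neither holds. Then column $j$ of the competing matrix satisfies (4), so $j\in D(T)$. By Theorem 1(b), these tasks also contribute at most $1440w|T|$.

The total is at most $2880\,\Pi$. ∎

For Corollary 2, write $m=Ms$ and $u=Ms_0$. The sampled sets depend on all the data, including the corrupted tasks, so we need a bound that is uniform over sets of rows.

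Let $\mathcal P_V^{(j)}$ be the projection onto the span of the columns of $X^{(j)}$ indexed by $V$. Call $j\in G$ **bad for** $W\subseteq[p]$ if some nonempty $V$ with $|V|\le6m$ and $|V\setminus W|\le6u$ violates one of the conditions
$$\frac1{4\rho}I\preceq\frac1{n_j}X_V^{(j)T}X_V^{(j)}\preceq4I,\qquad\|\mathcal P_V^{(j)}z^{(j)}\|_2^2\le C_1\sigma_j^2\tau .\tag{9}$$
Here the design is taken before rescaling. The first condition implies that $V$ is $16\rho$-regular after rescaling.

**Lemma 6.** *For large enough $C_1$ and $C$, depending only on $\rho$, the following holds with probability at least $1-1/p$. For every integer $1\le d\le11k$ and every $W$ with $|W|\le d$, at most*
$$\frac{r/k+4d\log p}{\tau}$$
*tasks of $G$ are bad for $W$.*

*Proof.* A set of size $n$ has at most $(e(n+a)/a)^a$ subsets of size at most $a$. For fixed $W$ with $|W|\le11k$, the number of sets $V$ to consider is therefore at most $e^{C_0\tau}$, where $C_0$ depends only on $\rho$.

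We use two standard bounds.

- The singular values of an $n\times a$ standard Gaussian matrix, $a\le n$, lie within $\sqrt a+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [23].
- We have $\mathbb P(\chi_a^2>2a+3t)\le e^{-t}$ [24].

Take $t=\sqrt{n_j}/4$ in the first bound and $t=(C_0+3)\tau$ in the second. Since $|V|\le6M\tau$ and $n_j\ge C\tau$, a union bound over $V$ shows that each task is bad for $W$ with probability at most $e^{-2\tau}$.

These events are independent across $G$. Moreover, $\tau\ge s\log(ek/s)\ge\log(ek)$. The number $Z$ of bad tasks therefore satisfies
$$\mathbb E\,e^{\tau Z}\le(1+e^{-\tau})^r\le e^{r/k}.$$
So $\tau Z>r/k+4d\log p$ has probability at most $p^{-4d}$. There are at most $p^{2d}$ sets $W$ of size at most $d$, and $\sum_{d\ge1}p^{-2d}\le1/p$. ∎

**Proof of Corollary 2.** Assume the events of Lemmas 1 and 6, and put $\kappa=16\rho$. Then $M\ge720\kappa$.

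(a) We discard four sets of tasks from $G$.

1. Discard the tasks that are not settled in a stage with $h\ge|T|$. By (5), there are at most $r|T|/k$ of them.

2. In each stage with $h\ge|T|$, consider the rounds with $|P|\le5h$. Discard the tasks that are bad for $P\cup T$ in more than $N/16$ of these rounds. Lemma 6 with $d=6h$ and double counting bound their number by $16(r/k+24h\log p)/\tau$. There are at most $\log_2(2k)\le2\tau$ such stages. In total we discard at most $32r/k+768k\log p/\tau$ tasks.

3. Discard the remaining tasks with $\mathcal L_j(\beta^{*(j)})<\mathcal L_j(\widehat\beta^{(j)})$. For these, $v=\beta^{*(j)}$ satisfies (4). In a valid round, $S^{(j)}\cup\operatorname{supp}(v)$ has at most $6m$ elements, of which at most $6u$ lie outside $P\cup T$. This set is therefore $\kappa$-regular unless $j$ is bad for $P\cup T$. By step 2, Lemma 2 applies. Summing over stages as in (6) bounds the number of these tasks by $720\kappa r|T|/k$.

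4. Discard the tasks that are bad for $\widehat\Omega_b\cup T$. This set has at most $11k$ elements, so there are at most $(r/k+44k\log p)/\tau$ such tasks.

For large enough $C$, at most $E$ tasks have been discarded. For any other $j\in G$, put $\Delta=\widehat\beta^{(j)}-\beta^{*(j)}$, and let $V$ be the union of the two supports. We may assume $\Delta\ne0$. By Theorem 1(a) and step 4, the set $V$ satisfies (9).

By step 3, $\mathcal L_j(\widehat\beta^{(j)})\le\mathcal L_j(\beta^{*(j)})$. Expanding this inequality gives
$$\|X^{(j)}\Delta\|_2^2\le2\langle z^{(j)},X^{(j)}\Delta\rangle\le2\|\mathcal P_V^{(j)}z^{(j)}\|_2\,\|X^{(j)}\Delta\|_2 .$$
Together with (9), this yields $\|\Delta\|_2^2\le16\rho C_1\sigma_j^2\tau/n_j$.

(b) In each task of $G$ that was not discarded, every entry is estimated to within $\theta$. A row in $T$ therefore has at least $d-E$ estimated entries of magnitude above $\theta$. Any other row has at most $d'+E+r-|G|$ such entries, which is less than $d-E$. ∎
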